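\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\SSBM}{\mathrm{SSBM}}
\newcommand{\RPQ}{R_{P,Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof that the low-degree conjecture implies\\
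a sharp recovery threshold in the stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ding, Hua, Slot and Steurer states that, under the low-degree
conjecture, no algorithm with running time $\exp(n^{0.99})$ attains recovery
rate $n^{-0.49}$ in the symmetric stochastic block model below the
Kesten-Stigum threshold. We give a short, self-contained proof.

The original argument combines a semidefinite projection, graph splitting, a
decoupling lemma and Bernstein's inequality. We replace all four by one
approximation lemma: on random graphs, any algorithm averaged over a little
noise is close in $L^4$ to a low-degree polynomial. Our test checks whether
this approximation holds on its input, and Markov's inequality bounds both of
its errors.

The proof invokes the conjecture only at the parameters where the algorithm
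succeeds. It excludes every rate $\omega(n^{-1/2})$, which is optimal, and
under the extended conjecture it also covers $n^{o(1)}$ blocks.
\end{abstract}

\tableofcontents

\section{Introduction}

The stochastic block model is the standard model of a random graph with
hidden communities. Efficient algorithms find the communities above the
\emph{Kesten-Stigum (KS) threshold} \cite{Mas14,AS18}, and they are predicted
to fail below it \cite{DKMZ11}. Ding, Hua, Slot and Steurer \cite{DHSS25}
derived a strong form of this prediction from a conjecture about hypothesis
testing. This paper simplifies their derivation.

\paragraph{Kesten-Stigum threshold in the symmetric stochastic block model.}
We work with the model and the notion of recovery used in \cite{DHSS25}.

\begin{definition}[Symmetric stochastic block model]
Let $k\ge2$, $d\ge1$, $\varepsilon\in[0,1]$ and $p=d/n$. Draw independent
uniform labels $x_1,\dots,x_n\in[k]$, and put
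$M^\circ_{ij}=\mathbf 1_{x_i=x_j}-1/k$ for $i,j\in[n]$. Given the labels, a
graph $Y\sim\SSBM(n,p,\varepsilon,k)$ contains each pair $e=\{i,j\}$
independently with probability $p(1+\varepsilon M^\circ_e)$.
\end{definition}

\begin{definition}[Recovery rate]
An algorithm has \emph{recovery rate} $\rho$ if, with probability $\Omega(1)$,
its output on $Y\sim\SSBM(n,p,\varepsilon,k)$ is a nonzero matrix $M$ with
$\iprod{M,M^\circ}\ge\rho\norm{M}_F\norm{M^\circ}_F$. The case
$\rho=\Omega(1)$ is called \emph{weak recovery}.
\end{definition}

The KS threshold is $\varepsilon^2d=k^2$. Throughout, we write
$P=\SSBM(n,p,\varepsilon,k)$ and let $Q=\bbG(n,p)$ be the
Erd\H{o}s-R\'enyi distribution.

\paragraph{The low-degree method for hypothesis testing.}
For a function $f$ on graphs, let
\[
  \RPQ(f)=\frac{\E_Pf}{\sqrt{\E_Qf^2}}\,.
\]
The following hypothesis is \cite[Conjecture 1.3]{DHSS25}. It is adapted from
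Moitra and Wein \cite{MW23}, who build on \cite{HS17,Hop18}.

\begin{conjecture}[Low-degree conjecture]\label{conj:ld}
Let $\delta\in[0,1]$ be any constant. If $\RPQ$ is $O(1)$ on polynomials of
degree at most $n^\delta$, then $\RPQ(f)=O(1)$ for every $[0,1]$-valued $f$
that is computable in time $\exp(n^\delta)$ and has $\E_Pf=\Omega(1)$.
\end{conjecture}

As in \cite{DHSS25}, whose test subsamples the edges, a test may be
randomized, and expectations include its coins.

The known route from Conjecture~\ref{conj:ld} to recovery is cross
validation. One hides some edges, runs the algorithm on the rest, regularizes
its output, and scores the result on the hidden edges. Most of the effort goes
into the regularization and into the dependence between the two parts.

\begin{question}
Can the recovery lower bound be obtained directly, without splitting the graph
or regularizing the estimator?
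\end{question}

\section{Main result}

We answer this question affirmatively.

\begin{theorem}[Computational lower bound below the KS threshold]
\label{thm:main}
Fix $\gamma\in(0,1)$. Let $k=O(1)$, $d=o(n)$ and
$\varepsilon^2d\le(1-\gamma)k^2$. If Conjecture~\ref{conj:ld} holds for $P$
and $Q$, then no algorithm with running time $\exp(n^{0.99})$ has recovery rate
$\omega(n^{-1/2})$ on $P$.
\end{theorem}

This contains the main theorem of \cite{DHSS25} (Theorem 2.1 there, and its
full version, Theorem A.1). That theorem treats $d\le n^{o(1)}$ and rates
$n^{-1/2+\Omega(1)}$, and assumes the conjecture at every integer degree in
$[0.999d,d]$. The same proof gives \cite[Theorem 2.2]{DHSS25} in the following
form.

\begin{theorem}[Diverging number of blocks]\label{thm:many}
Fix $\gamma\in(0,1)$. Let $k\le n^{o(1)}$, $d=o(n)$ and
$\varepsilon^2d\le(1-\gamma)k^2$. If Conjecture~\ref{conj:ext} below holds for
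$P$ and $Q$, then no algorithm with running time $\exp(n^{0.99})$ has recovery
rate $\omega(\sqrt{k/n})$ on $P$.
\end{theorem}

These rates are optimal. Since $\E\norm{M^\circ}_F^2\le2n^2/k$, the identity
matrix has rate $\Omega(\sqrt{k/n})$.

\paragraph{Comparison with the original proof.}
The proof in \cite{DHSS25} projects the estimator onto a convex set by
semidefinite programming, following \cite{HS17}. It also needs a decoupling
lemma for the two edge sets and a Bernstein estimate under each of $P$ and
$Q$. Here Lemma~\ref{lem:approx} takes the place of all of these. Both proofs
need a low-degree bound, which we prove from scratch.

Avoiding the split also removes two restrictions. The reduction in
\cite{DHSS25} runs the algorithm on a subsampled graph, so it needs the
algorithm to succeed at a smaller degree than the one where the conjecture is
applied. Its analysis also takes $\varepsilon^2d=\Omega(k^2)$. We need neither.

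In exchange, our test makes about $\exp(n^{0.93})$ calls to the algorithm
instead of one. This costs nothing in the theorems above. For readers who want
polynomial overhead and accept both restrictions,
Appendix~\ref{app:holdout} gives a separate argument for bounded $k$ that uses
only Chebyshev's inequality.

\paragraph{Related work.}
Li \cite{Li25,Li26} rules out one-sided tests by applying the usual low-degree
conjecture to an auxiliary problem with many samples. In \cite{Li26} this gives
hardness of weak recovery for $k\ll n^{1/8}$. That paper retains cross
validation and has the projection among its tools. Sohn and Wein \cite{SW25}
prove unconditional lower bounds for estimators that are themselves low-degree
polynomials.

The closest precedent for our test is due to Nagda and Raghavendra
\cite{NR25}. They amplify a distinguisher for planted clique by subtracting its
low-degree part and applying noise. Their noise changes the clique size
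polynomially, whereas ours is too weak to change the model. The analytic ideas
behind Lemma~\ref{lem:approx} are known. The contraction in
Lemma~\ref{lem:sector} is a vector-valued instance of a theorem of Liskevich
and Perelmuter \cite{LP95}. Turning such bounds into degree estimates by
complex analysis is the method of Mendel and Naor \cite{MN14} and of Eskenazis
and Ivanisvili \cite{EI19}. We prove the versions we use.

\section{Preliminaries}

From now on the parameters are as in Theorem~\ref{thm:many}, and $n$ is large.
For vectors, matrices and tensors, $\norm{\cdot}$ is the Euclidean norm. For a
vector-valued function $B$ on graphs,
$\norm{B}_s=(\E_Q\norm{B(Y)}^s)^{1/s}$. We put $U=M^\circ/\sqrt n$, so
$\norm U\le\sqrt n$. Running times count arithmetic operations on real
numbers.

\subsection{Low-degree framework}

For a set $H$ of vertex pairs, let
$\chi_H(Y)=\prod_{e\in H}(Y_e-p)/\sqrt{p(1-p)}$. These functions form an
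orthonormal basis of $L^2(Q)$. Thus $B=\sum_H\hat B(H)\chi_H$ with
$\hat B(H)=\E_Q[B\chi_H]$, and a polynomial of degree $\ell$ involves only sets
with $|H|\le\ell$.

\paragraph{Low-degree bound in the block model.}
The next bound limits the correlation of low-degree polynomials with tensor
powers of $U$.

\begin{theorem}[Low-degree bound]\label{thm:ld}
There is a constant $C=C(\gamma)$ with the following property. For every
integer $0\le q\le4k^2$, and every polynomial $h$ of degree at most $n^{0.999}$
with values in $(\R^{n\times n})^{\otimes q}$,
\[
  \E_P\iprod{h(Y),U^{\otimes q}}\le C^{k^2}\norm h_2\,.
\]
\end{theorem}

The case $q=0$ says that $\RPQ(h)\le C^{k^2}$. It is due to
\cite{Hop18,BBK21} for constant $k$ and $d$, and is extended in \cite{DHSS25}.
The same calculation handles all $q$.

\paragraph{Extended low-degree hypothesis.}
For growing $k$ we assume \cite[Conjecture 3.2]{DHSS25}.

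\begin{conjecture}[Extended low-degree conjecture]\label{conj:ext}
Let $\delta\in[0,1]$ be any constant. Every $[0,1]$-valued $f$ that is
computable in time $\exp(n^\delta)$ and has $\E_Pf=\Omega(1)$ satisfies
$\RPQ(f)=O\big(\max_{\deg h\le n^\delta}\RPQ(h)\big)$.
\end{conjecture}

\paragraph{Noise.}
For $z\in\mathbb C$, let $T_zB=\sum_Hz^{|H|}\hat B(H)\chi_H$. An
\emph{$\eta$-noisy copy} $Y'$ of $Y$ is obtained by redrawing each pair from
$\mathrm{Ber}(p)$, independently with probability $\eta$. Then
$T_{1-\eta}B(Y)=\E[B(Y')\mid Y]$.

\subsection{Organization}

Section~\ref{sec:techniques} explains the idea. Appendix~\ref{app:recovery}
proves Theorems~\ref{thm:main} and~\ref{thm:many}, and Appendix~\ref{app:ld}
proves Theorem~\ref{thm:ld}. Nothing else depends on
Appendix~\ref{app:holdout}.

\section{Techniques}\label{sec:techniques}

Take $k$ constant, and let $A(Y)$ be the output of a recovery algorithm, scaled
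to norm one. A rate $\omega(n^{-1/2})$ means that $\iprod{A(Y),U}$ is unbounded
with constant probability. We pass to $B=A\otimes A$. Its correlation with
$U\otimes U$ is a square, so failures cannot cancel successes.

\paragraph{Approximation under the null distribution.}
Noise of rate $\eta=o(n^{-1/2})$ hardly changes the joint law of the labels and
the graph, so the algorithm survives it. Under $Q$, the same noise makes
$T_{1-\eta}B$ extremely close to a polynomial $g$ of degree about
$\eta^{-5/3}$. We can choose $\eta$ so that this degree is $n^{0.92}$. Our test
accepts when $T_{1-\eta}B(Y)$ and $g(Y)$ differ noticeably, which almost never
happens under $Q$.

\paragraph{Failure of the approximation under the block model.}
The approximation holds in $L^4$, so $g\otimes g$ is a low-degree polynomial of
bounded $L^2$ norm. Theorem~\ref{thm:ld} then gives
$\E_P\iprod{g,U\otimes U}^2=O(1)$. On the other hand,
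$\iprod{T_{1-\eta}B,U\otimes U}$ is unbounded with constant probability. So the
two functions differ with constant probability under $P$, and the test
contradicts the conjecture.

\section{Conclusion and future directions}

Under the low-degree conjecture, a slightly smoothed algorithm agrees with a
low-degree polynomial on planted inputs. The recovery lower bound is a direct
consequence. Two questions remain.
\begin{itemize}
\item Is there a reduction with polynomial overhead that reaches rate
$n^{-0.49}$ and leaves the parameters of the model unchanged?
\item Can the argument cover all $k\ll\sqrt n$? The factor $C^{k^2}$ limits it
to much smaller $k$.
\end{itemize}

\appendix

\section{Computational lower bound for recovery}\label{app:recovery}

Suppose that an algorithm with running time $\exp(n^{0.99})$ has recovery rate
$\rho=\omega(\sqrt{k/n})$. Let $A(Y)$ be its output scaled to norm one. Set
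$A(Y)=0$ if the output is zero or the time limit is exceeded. The matrix
$M^\circ$ has rank at most $k$ and trace at least $n/2$, so
$\norm{M^\circ}\ge n/(2\sqrt k)$. Hence
\begin{equation}\label{eq:success}
  \Pr_P\big[\iprod{A(Y),U}\ge\lambda\big]=\Omega(1),
  \qquad\text{where }\lambda=\tfrac12\rho\sqrt{n/k}\to\infty .
\end{equation}
Set
\[
  r=2k^2,\qquad D=\lceil n^{0.92}\rceil,\qquad \sigma=\exp(-n^{0.01}).
\]

\begin{lemma}[Low-degree approximation]\label{lem:approx}
There are $0<\eta=O(n^{-0.54})$ and $c_0,\dots,c_D\in[-D-1,D+1]$, computable in
polynomial time, with the following property. For every vector-valued $B$ with
$\norm B_4\le1$, the polynomial $g=\sum_{|H|\le D}c_{|H|}\hat B(H)\chi_H$
satisfies $\norm{T_{1-\eta}B-g}_4\le\sigma$ and $\norm g_4\le2$.
\end{lemma}

We apply the lemma to $B(Y)=\E[A(Y)^{\otimes r}\mid Y]$, where the average is
over the coins of $A$. The test estimates $\Delta=T_{1-\eta}B-g$ by sampling.
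It uses the kernel $K(Y,Y'')=\sum_{|H|\le D}c_{|H|}\chi_H(Y)\chi_H(Y'')$.

\begin{algorithm}[Reduction from testing to recovery]\label{alg:test}
\mbox{}\\
\textbf{Input:} a graph $Y$.\qquad \textbf{Output:} $f\in\{0,1\}$.
\begin{enumerate}
\item Draw an $\eta$-noisy copy $Y'$ of $Y$ and an independent graph
$Y''\sim Q$. Compute
\[ A(Y')^{\otimes r}-K(Y,Y'')\,A(Y'')^{\otimes r}. \]
\item Let $\tilde\Delta$ be the average of $N=\lceil\exp(n^{0.93})\rceil$
independent repetitions of Step 1.
\item Output $f=1$ if $\norm{\tilde\Delta}>n^{-r/2}$, and $f=0$ otherwise.
\end{enumerate}
\end{algorithm}

The kernel has $n^{O(D)}$ terms and the tensors have $n^{2r}$ entries, so the
test runs in time at most $\exp(n^{0.999})$. Given $Y$, the tensor in Step 1 has
mean $\Delta(Y)$. Its norm is at most $n^{O(D)}$, because
$|\chi_H|\le n^{|H|/2}$. Therefore, for every graph $Y$,
\begin{equation}\label{eq:sampling}
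  \E\big[\norm{\tilde\Delta-\Delta(Y)}^2\;\big|\;Y\big]
  \le n^{O(D)}/N\le\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:null}
Algorithm~\ref{alg:test} satisfies $\E_Qf\le\sigma$.
\end{lemma}

\begin{lemma}\label{lem:planted}
Algorithm~\ref{alg:test} satisfies $\E_Pf=\Omega(1)$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:many}]
Since $f^2=f$, the two lemmas give $\RPQ(f)=\Omega(\exp(n^{0.01}/2))$. By
Theorem~\ref{thm:ld} with $q=0$, we have $\RPQ\le C^{k^2}$ on polynomials of
degree at most $n^{0.999}$. This bound is $O(1)$ when $k=O(1)$, and
$\exp(n^{o(1)})$ when $k\le n^{o(1)}$. So $f$ contradicts
Conjecture~\ref{conj:ld} in the first case and Conjecture~\ref{conj:ext} in the
second, both with $\delta=0.999$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}

By \eqref{eq:sampling} and Lemma~\ref{lem:approx},
$\E_Q\norm{\tilde\Delta}^2\le\norm\Delta_2^2+\sigma^2\le2\sigma^2$. Markov's
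inequality gives $\E_Qf\le2\sigma^2n^r$. This is at most $\sigma$, because
$r\log n\le n^{o(1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:planted}}

Draw $(x,Y)$ from the block model. Let $Y'$ be a fresh $\eta$-noisy copy of
$Y$, and run $A$ on it. Both steps use coins independent of those of the test.

Given $x$, the pairs of $Y$ are independent with means
$p_e=p(1+\varepsilon M^\circ_e)\in[p/2,2p]$. Those of $Y'$ are independent with
means $p_e-\eta\varepsilon pM^\circ_e$. Bounding Kullback-Leibler divergence by
$\chi^2$ divergence on each pair, we get
\[
  \mathrm{KL}\big((x,Y')\,\big\|\,(x,Y)\big)
  \le\binom n2\frac{(\eta\varepsilon p)^2}{p/4}
  \le2\eta^2n\,\varepsilon^2d\le2\eta^2nk^2=o(1).
\]
By Pinsker's inequality, \eqref{eq:success} remains true with $Y'$ in place of
$Y$.

The polynomial $g\otimes g$ has degree at most $2D$, and
$\norm{g\otimes g}_2=\norm g_4^2\le4$. So Theorem~\ref{thm:ld} with $q=2r$
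gives
\begin{equation}\label{eq:gsmall}
  \E_P\iprod{g(Y),U^{\otimes r}}^2\le4C^{k^2}.
\end{equation}
Recall that $\norm{U^{\otimes r}}\le n^{r/2}$. On the event $f=0$ we therefore
have
\[
  \E\big[\iprod{A(Y'),U}^r\;\big|\;x,Y\big]
  =\iprod{g(Y)+\Delta(Y),U^{\otimes r}}
  \le|\iprod{g(Y),U^{\otimes r}}|+1+n^{r/2}\norm{\tilde\Delta-\Delta(Y)} .
\]
By \eqref{eq:sampling} and \eqref{eq:gsmall}, the right side has mean at most
$2C^{k^2/2}+2$. Given $(x,Y)$, the test is independent of $A(Y')$. Since $r$ is
even, Markov's inequality yields
\[
  \Omega(1)\le\Pr\big[\iprod{A(Y'),U}\ge\lambda\big]
  \le\E_Pf+\frac{2C^{k^2/2}+2}{\lambda^{2k^2}}=\E_Pf+o(1).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

We first show that $T_z$ contracts $L^4$ for certain complex $z$.

\begin{lemma}[Compare \cite{LP95}]\label{lem:sector}
If $\tau=0$ or $|\arg\tau|\le\pi/3$, then
$\norm{T_{e^{-\tau}}B}_4\le\norm B_4$.
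\end{lemma}

\begin{proof}
Let $u=T_{e^{-t\tau}}B$ for $t\ge0$. Then
$\partial_tu=-\tau\sum_e(u-\E_eu)$, where $\E_e$ averages over the pair $e$.
Let $Y\sim Q$, let $Y^e$ be $Y$ with the pair $e$ redrawn, and put $a=u(Y)$ and
$b=u(Y^e)$. As $(a,b)$ is exchangeable,
\[
  \frac{d}{dt}\norm u_4^4
  =-4\sum_e\E\Re\big(\tau\iprod{a-b,\norm a^2a}\big)
  =-2\sum_e\E\Re(\tau\Gamma),
\]
where $\Gamma=\iprod{a-b,\norm a^2a-\norm b^2b}$ and the inner product is
Hermitian. Write $\iprod{a-b,a+b}=\alpha+i\beta$, so that
$\alpha=\norm a^2-\norm b^2$. Then
\[
  \Gamma=\tfrac12\big(\norm a^2+\norm b^2\big)\norm{a-b}^2
  +\tfrac12\alpha(\alpha+i\beta).
\]
The first term is at least
$\frac14\norm{a+b}^2\norm{a-b}^2\ge\frac14(\alpha^2+\beta^2)$. Hence
\[
  \Re\Gamma\ge\tfrac14(3\alpha^2+\beta^2)
  \ge\tfrac{\sqrt3}2|\alpha\beta|=\sqrt3\,|\Im\Gamma| .
\]
Since $|\Im\tau|\le\sqrt3\Re\tau$, we get $\Re(\tau\Gamma)\ge0$. So
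$\norm u_4$ is nonincreasing in $t$.
\end{proof}

The polynomial $g$ will be a truncated Taylor series. Define
\[
  \phi(w)=w\exp\big(-30(1-w)^{3/5}\big)
\]
with the principal branch. This function is analytic in the unit disc and
continuous on its closure.

For $w=e^{i\theta}$ with $0<|\theta|\le\pi$, we have $\phi(w)=e^{-\tau}$ with
$\tau=30(1-w)^{3/5}-i\theta$. The first term of $\tau$ has argument at most
$3\pi/10$ in absolute value. The second is at least ten times smaller in
modulus, because $|\theta|\le\frac\pi2|1-w|\le3|1-w|^{3/5}$. Thus
\[
  |\arg\tau|\le3\pi/10+\arcsin(1/10)<\pi/3 .
\]
Also $\phi(1)=1$. On the whole unit circle we therefore have $|\phi(w)|\le1$
and, by Lemma~\ref{lem:sector}, $\norm{T_{\phi(w)}B}_4\le1$.

Since $\phi(0)=0$, we can write $\phi(w)^t=\sum_{j\ge t}a_{t,j}w^j$, with real
coefficients. So for $|w|<1$,
\[
  T_{\phi(w)}B=\sum_{j\ge0}w^jB_j,\qquad\text{where }
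  B_j=\sum_{|H|\le j}a_{|H|,j}\hat B(H)\chi_H .
\]
Cauchy's integral formula on the unit circle gives $|a_{t,j}|\le1$ and
$\norm{B_j}_4\le1$. Now take
\[
  w=1-n^{-0.9},\qquad \eta=1-\phi(w)\le31n^{-0.54},\qquad
  c_t=\sum_{j=t}^Da_{t,j}w^j .
\]
The $c_t$ are computed by power series arithmetic up to order $D$. With these
choices $g=\sum_{j\le D}w^jB_j$, and
\[
  \norm{T_{1-\eta}B-g}_4\le\sum_{j>D}w^j\le n^{0.9}\exp(-n^{0.02})\le\sigma .
\]
Finally, $\norm g_4\le\norm{T_{1-\eta}B}_4+\sigma\le2$. \qed

\section{Low-degree bound in the stochastic block model}\label{app:ld}

We prove Theorem~\ref{thm:ld}. As in \cite{BBK21}, we reduce to the moments of
the overlap of two labelings. We then average over a Gaussian vector where that
paper uses a net. The extra powers of the overlap play the same role as in
second moment proofs of non-reconstruction \cite{BMV18}.

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
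Let $\ell=\lfloor n^{0.999}\rfloor$, $\kappa=\varepsilon^2d/(k^2(1-p))$ and
$U_H=\prod_{e\in H}U_e$. Then $\E_P[\chi_H\mid x]=(\kappa k^2)^{|H|/2}U_H$.
Expanding $h$ and applying Cauchy-Schwarz gives
$\E_P\iprod{h,U^{\otimes q}}\le\sqrt\Lambda\,\norm h_2$, where
\begin{equation}\label{eq:Lambda}
  \Lambda=\sum_{|H|\le\ell}(\kappa k^2)^{|H|}\norm{\E[U_HU^{\otimes q}]}^2
  \le\sum_{t\le\ell}\frac{(\kappa k^2)^t}{2^t\,t!}
  \norm{\E U^{\otimes(t+q)}}^2 .
\end{equation}
The inequality holds because, for $|H|=t$, the tensor $\E[U_HU^{\otimes q}]$
occurs as a slice of $\E U^{\otimes(t+q)}$ once for each of the $2^tt!$ ways to
order and orient the pairs in $H$.

Let $v_i=e_{x_i}-\frac1k\mathbf 1\in\R^k$, so that
$M^\circ_{ij}=\iprod{v_i,v_j}$. Let primes denote an independent copy of the
labels. Put $Z_i=k\,v_i\otimes v_i'$ and $S=n^{-1/2}\sum_iZ_i\in\R^{k^2}$. Then
\[
  \norm{\E U^{\otimes m}}^2=\E\iprod{U,U'}^m=k^{-2m}\,\E\norm S^{2m}.
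\]
The $Z_i$ are independent and centered, with covariance at most $I$ and norm at
most $k$. For a unit vector $a$ and $s>0$, the inequality
$e^y\le1+y+\frac12y^2e^{|y|}$ therefore gives
\[
  \E\cosh(s\iprod{a,S})\le\exp\big(\tfrac12s^2e^{sk/\sqrt n}\big).
\]
Let $1\le m\le\ell+q$ and $s=\sqrt{2m}$. Then $sk/\sqrt n=o(1)$ uniformly in
$m$. Put $b=1+\gamma/2$. Using $(2m)!=2^mm!\,(2m-1)!!$ and
$m!\le e\sqrt m\,(m/e)^m$, we obtain
\[
  \E\iprod{a,S}^{2m}\le\frac{(2m)!}{(2m)^m}\,e^{(1+o(1))m}
  \le C_1b^m(2m-1)!!
\]
for a constant $C_1=C_1(\gamma)\ge1$. For an independent standard Gaussian
vector $\xi\in\R^{k^2}$, it follows that
\[
  \E\norm S^{2m}=\frac{\E\iprod{\xi,S}^{2m}}{(2m-1)!!}
  \le C_1b^m\,\E\norm\xi^{2m}.
\]
This also holds for $m=0$. For large $n$ we have $b\kappa\le1-\gamma/2$.
Substituting in \eqref{eq:Lambda} and rescaling the Gaussian, we get
\[
  \Lambda\le C_1\Big(\frac b{k^2}\Big)^q
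  \E\Big[\norm\xi^{2q}e^{(1-\gamma/2)\norm\xi^2/2}\Big]
  =C_1\Big(\frac b{k^2}\Big)^q\Big(\frac2\gamma\Big)^{q+k^2/2}
  \E\norm\xi^{2q}.
\]
Finally, $\E\norm\xi^{2q}=\prod_{j=0}^{q-1}(k^2+2j)\le(9k^2)^q$ and $q\le4k^2$.
Hence $\Lambda\le C^{2k^2}$ for a suitable $C=C(\gamma)$.
\end{proof}

\section{A reduction with polynomial overhead}\label{app:holdout}

Suppose that, as in the proof in \cite{DHSS25}, we may take
$\varepsilon^2d=\Omega(1)$ and invoke the conjecture at a slightly larger
degree. Then cross validation itself needs neither projection nor decoupling,
provided that we hide vertices instead of edges. (A vertex split also appears in
\cite[Appendix C]{DHSS25}, for polynomial estimators on dense graphs.)

\begin{proposition}
Let $k=O(1)$, $\Omega(1)\le\varepsilon^2d\le k^2$ and $m=\Theta(n)$. Suppose
that an algorithm has recovery rate $\omega(n^{-1/2})$ on
$\SSBM(n,p,\varepsilon,k)$. Then a test that calls it once and has polynomial
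overhead accepts $\SSBM(n+m,p,\varepsilon,k)$ with probability $\Omega(1)$, and
accepts $\bbG(n+m,p)$ with probability $o(1)$.
\end{proposition}

\begin{proof}
Run the algorithm on the first $n$ vertices. Normalize its output, symmetrize
it, and set the diagonal to zero. The resulting matrix $A$ has $\norm A\le1$.
By \eqref{eq:success}, $\iprod{A,M^\circ}\ge(\lambda-1)\sqrt n$ with
probability $\Omega(1)$. For each remaining vertex $v$, put
$y_v=(Y_{vi}-p)_{i\le n}$. Accept if
\[
  X=\frac1{p\sqrt m}\sum_vy_v^\top Ay_v\ge\sqrt\lambda .
\]

Condition on $A$ and on the first $n$ labels. The summands are then
independent. Given also $x_v$, we have $y_v=\mu+w$ with
$\mu_i=\varepsilon p(\mathbf 1_{x_i=x_v}-1/k)$. Here $\norm\mu^2\le k^2p$, and
$w$ has independent centered entries of variance at most $2p$. Since $A$ has
zero diagonal, the terms $\mu^\top A\mu$, $2\mu^\top Aw$ and $w^\top Aw$ are
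orthogonal. So
\[
  \E(y_v^\top Ay_v)^2\le k^4p^2+8k^2p^2+8p^2=O(p^2).
\]
Averaging over $x_v$ gives $\E\mu\mu^\top=\varepsilon^2p^2M^\circ/k$. Hence $X$
has conditional variance $O(1)$ and conditional mean
$\sqrt m\,\varepsilon^2p\iprod{A,M^\circ}/k$. This mean is $\Omega(\lambda)$
with probability $\Omega(1)$. Under $\bbG(n+m,p)$ the same calculation applies
with $\mu=0$, and the mean is zero. Chebyshev's inequality proves both claims.
\end{proof}

If $m\le\gamma n$, the larger model is still below the KS threshold by a
constant factor. By Theorem~\ref{thm:ld} with $q=0$, this test then contradicts
Conjecture~\ref{conj:ld} for that model.

\end{document}
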